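# A Sharp Condition Number Bound for Preconditioning by Sparse Random Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system matrix $D+VV^\top$ can be preconditioned by projecting $V$ onto the range of a random matrix with $\ell$ columns. Helmberg bounded the resulting condition number for Gaussian matrices. We prove the bound $(1+\varepsilon)\kappa^*$, where $\kappa^*$ is an explicit function of the singular values, for all matrices with independent standardized entries whose fourth moments are at most $L$. The failure probability is at most $CL\exp(-c\varepsilon^2\rho/L)$, where $\rho$ is the effective oversampling. For every spectrum with large $\rho$, no data independent subspace guarantees asymptotically less than $\kappa^*$. If $\rho$ is proportional to $\ell$, then $O(\varepsilon^{-2}\log\ell)$ nonzeros per row give the Gaussian condition number up to a factor $1+\varepsilon$. An example shows that the dependence on the sparsity is optimal.

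## 1 Introduction

Interior point methods for the conic bundle subproblem lead to linear systems with matrix
$$H=D+VV^\top,\qquad D\in\mathbb S^m_{++},\quad V\in\mathbb R^{m\times n},\quad n<m .$$
One of the preconditioners studied by Helmberg [13] is $\hat H=D+V\mathbf P_\Omega V^\top$, where $\mathbf P_\Omega$ projects orthogonally onto the range of a random $\Omega\in\mathbb R^{n\times\ell}$, $1\le\ell<n$. Let $\kappa$ be the condition number of $\hat H^{-1/2}H\hat H^{-1/2}$. With $\sigma_1\ge\dots\ge\sigma_n$ the singular values of $D^{-1/2}V$, put $\lambda_i=1+\sigma_i^2$ and $T_k=\sum_{i>k}\lambda_i$.

For Gaussian $\Omega$, $\ell=k+p$, $p\ge4$ and $s,t\ge1$, Theorem 7 of [13] states that
$$\kappa\le1+\lambda_{k+1}+t^2\Big(\Big[\sqrt{\tfrac{3k}{p+1}}+s\tfrac{e\sqrt\ell}{p+1}\Big]\lambda_{k+1}+\tfrac{e\sqrt\ell}{p+1}\sqrt{T_k}\Big)^2\tag{1}$$
with probability at least $1-2t^{-p}-e^{-s^2/2}$. Two reservations are raised there: the bound may be improvable, and the $\ell$ dense multiplications with $V$ are expensive.

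We address both. Throughout, **the entries of $\Omega$ are independent with mean 0, variance 1 and fourth moments at most $L$**, where $L\ge3$. For $u>-1/\lambda_1$ define
$$\phi(u)=\sum_{i=1}^n\frac{\lambda_i}{1+u\lambda_i},\qquad \rho(u)=\ell+1-u\phi(u),\qquad \kappa^*=\inf_{u:\,\rho(u)>0}\frac{\phi(u)}{\rho(u)} .$$
The main result, Theorem 5, is that for $\rho(u)>0$ and $0<\varepsilon\le1$,
$$\mathbb P\Big\{\kappa>(1+\varepsilon)\frac{\phi(u)}{\rho(u)}\Big\}\le CL\,e^{-c\varepsilon^2\rho(u)/L}.\tag{2}$$
One choice of $u$ replaces the right hand side of (1) by $(1+\varepsilon)T_k/(\sqrt{\ell+1}-\sqrt k)^2$. Other choices can gain a further factor of order $\log\ell$.

The parameter $L$ may be almost as large as $\ell$. In particular, (2) covers *sparse sign matrices*, whose entries are $\pm\sqrt L$ with probability $1/(2L)$ each and zero otherwise. They have $\zeta=\ell/L$ nonzeros per row on average. If $V$ is stored explicitly, forming $V\Omega$ costs on average about $\zeta$ multiplications with $V$ instead of $\ell$.

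The paper is organized as follows. Section 2 identifies $\kappa$ with the spectral error of a Nyström approximation, so results on that error are the proper benchmark. For Gaussian matrices, bounds of type (1) appear in [11, 9], sharp worst case bounds in [22, 8], and the order for polynomially decaying spectra in [14]. The expression for $1/\kappa^*$ is familiar as the edge of a free compression [17] and from barrier estimates in column selection, see [5]. For Gaussian $\Omega$ and $\rho\gg\sqrt\ell$, the upper bound $(1+o(1))\kappa^*$ can also be derived from Gordon's escape theorem [10].

Less was known for other distributions. The universality theorem of [18] has errors measured against the ambient dimension and assumes bounded moments. The embedding results [21, 12] reach logarithmic sparsity, but lose constant factors and require oversampling proportional to $k$. The universality approach of [4, 7] requires a higher power of the logarithm, and [23] treats the Frobenius error. To our knowledge, (2) is the first bound that retains the exact Gaussian value at logarithmic sparsity.

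Section 3 proves (2). We use the barrier method of Batson, Spielman and Srivastava [3] in the randomized form of Srivastava and Vershynin [19], see also [6, 24]. A sparse column moves the eigenvalues nearest to the barrier by rare large jumps, which the barrier records only in part. The new step is to cancel these jumps and collect them in a matrix martingale whose increments have rank at most $L$. Section 4 shows that the leading term and the dependence on $L$ are optimal.

**Notation.** The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $C,c$ denote positive absolute constants that may change between occurrences. An operator on a subspace $E\subseteq\mathbb R^n$ has its eigenvalues and inverse taken on $E$, and is extended by zero otherwise. Its *compression* to $E'\subseteq E$ is the restriction of its quadratic form. The columns of $\Omega$ are $\omega_1,\dots,\omega_\ell$, and $\omega$ is a generic column.

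## 2 The condition number as an eigenvalue of a compression

The matrix $K=I_n+V^\top D^{-1}V$ has eigenvalues $\lambda_i$. It determines $\kappa$ exactly.

**Lemma 1.** *For every $\Omega$, $1/\kappa$ is the smallest eigenvalue of the compression of $K^{-1}$ to $\ker\Omega^\top$.*

**Proof.** Let the columns of $P$ be an orthonormal basis of $\ker\Omega^\top$. The matrix $H-\hat H=VPP^\top V^\top$ is positive semidefinite and singular, so $\lambda_{\min}(\hat H^{-1}H)=1$. Woodbury's formula gives $V^\top H^{-1}V=I-K^{-1}$. Hence
$$1/\kappa=\lambda_{\min}(H^{-1}\hat H)=1-\lambda_{\max}(P^\top V^\top H^{-1}VP)=\lambda_{\min}(P^\top K^{-1}P).\qquad\blacksquare$$

Equivalently, $\kappa=\|K-K\Omega(\Omega^\top K\Omega)^\dagger\Omega^\top K\|$, which is the Nyström error of $K$.

We compress by one column at a time. For symmetric $A$ on $E$ and a *barrier* $b<\lambda_{\min}(A)$, put $R=(A-bI)^{-1}$ and $\Phi_A(b)=\operatorname{tr}R$. If $\omega\not\perp E$, the compression $A'$ to $E\cap\omega^\perp$ satisfies
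$$(A'-bI)^{-1}=R-\frac{R\omega\omega^\top R}{\omega^\top R\omega}.\tag{3}$$
Suppose that $z>\lambda_{\min}(A)$ and that $b$ minimizes $(z-b)\Phi_A(b)$. Then $Y=(z-b)R$ satisfies
$$\operatorname{tr}Y=\operatorname{tr}Y^2,\qquad \|Y^2-Y\|_*\le2\,(z-\lambda_{\min}(A))\,\Phi_A(b).\tag{4}$$
The equation is stationarity. It shows that $\|Y^2-Y\|_*$ is twice the trace of the positive part of $Y^2-Y$. That trace is at most $(1-1/\|Y\|)\operatorname{tr}Y^2$, which gives the inequality.

The distribution of the columns enters through three estimates.

**Lemma 2.**

(a) *For symmetric $M$, $\operatorname{Var}(\omega^\top M\omega)\le L\|M\|_F^2$.*

(b) *For $M,N\succeq0$, $\mathbb E[\omega^\top M\omega\cdot\omega^\top N\omega]\le(\operatorname{tr}M+L\|M\|)\operatorname{tr}N$.*

(c) *For nonzero $M\succeq0$, $\mathbb P\{\omega^\top M\omega<\frac12\operatorname{tr}M\}\le C\exp\big(-c\operatorname{tr}M/(L\|M\|)\big)$.*

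**Proof.** Let $x_i$ be the entries of $\omega$. The covariance of the two quadratic forms is $2\operatorname{tr}MN+\sum_i(\mathbb Ex_i^4-3)M_{ii}N_{ii}$. This gives (a) and (b).

For (c), call $i$ large if $x_i^2>100L$ and small otherwise. Then $\mathbb P\{i\text{ large}\}\le10^{-4}$ and $\mathbb E[x_i^2;\,i\text{ large}]\le10^{-2}$. Conditioned on being small, $x_i$ therefore has variance at least $0.98$. By Hoeffding's inequality, $\sum_{i\text{ small}}M_{ii}\ge0.9\operatorname{tr}M$ except with probability $\exp(-c\operatorname{tr}M/\|M\|)$.

Condition on such a set of small indices and on the large entries. Now $f=\|M^{1/2}\omega\|$ is a convex $\|M\|^{1/2}$-Lipschitz function of independent variables bounded by $10\sqrt L$, and $\mathbb Ef^2\ge0.88\operatorname{tr}M$. Talagrand's convex concentration inequality [20] gives $\mathbb P\{|f-(\mathbb Ef^2)^{1/2}|>y\}\le C\exp(-cy^2/(L\|M\|))$. Take $y=0.2\sqrt{\operatorname{tr}M}$. $\blacksquare$

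## 3 Preconditioning by subspaces with four moments

We first prove a bound whose error depends on the total number of columns. We then replace that number by the oversampling.

### 3.1 A Barrier with a Low Rank Correction

Consider the potential
$$U_t(A)=\max_{b<\lambda_{\min}(A)}\big[b+t\,(2-\Phi_A(b))\big].$$
Up to the term $2t$, this is the $\ell_{1/2}$-regularized smallest eigenvalue of [2]. Since $x+1/x\ge2$ for $x>0$, we have $U_1(A)\le\lambda_{\min}(A)$. After a small correction of $A$, one column lets us lower $t$ by one at almost no expected cost.

**Lemma 3.** *Let $A$ be symmetric on $E$, $\dim E\ge2$, $t\ge2$ and $\delta=\sqrt{L/t}$. There are an orthogonal projector $\Pi$ of rank at most $L$, a symmetric $B=B(\omega)$ and a number $\xi=\xi(\omega)$ such that the compression $A'$ of $A+B$ to $E\cap\omega^\perp$ satisfies $U_{t-1}(A')\ge U_t(A)+\xi$, and*
$$\mathbb EB\preceq19\delta\,\Pi,\qquad B-\mathbb EB\preceq2\Pi,\qquad \mathbb E(B-\mathbb EB)^2\preceq8L\,\Pi,$$
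$$\mathbb E\xi\ge-7\delta,\qquad \mathbb E\xi-\xi\le2,\qquad \operatorname{Var}\xi\le8 .$$

**Proof.** Let $b$ be the maximizer in $U_t(A)$, so that $t\operatorname{tr}R^2=1$. Put $\bar\alpha=2-\Phi_A(b)$. Whenever $b<\lambda_{\min}(A')$,
$$U_{t-1}(A')\ge U_t(A)-\bar\alpha+(t-1)\big(\Phi_A(b)-\Phi_{A'}(b)\big).\tag{5}$$
If $\bar\alpha\le0$, the choice $\Pi=B=0$, $\xi=0$ works by (3). So assume $0<\bar\alpha<2$.

*Construction.* Put $\theta=(Lt)^{-1/2}\le\frac12$. Let $\Pi$ be the spectral projector of $R$ for the eigenvalues above $\theta$. Its rank is at most $\theta^{-2}\operatorname{tr}R^2=L$. Put $R_1=R\Pi$, $R_2=R-R_1$ and $W=tR_2^2$. Then
$$\operatorname{tr}W\le1,\qquad\|W\|\le1/L,\qquad\delta W\preceq R_2 .$$
Define
$$q=\omega^\top R_2\omega,\qquad Q=\omega^\top W\omega,\qquad\alpha=(2-q-\delta Q)_+,\qquad\gamma=2\alpha^2\delta Q .$$
From $\alpha(q+\delta Q)\le1$ and $\delta Q\le q$ we get $\alpha q\le1$ and $0\le\gamma\le\alpha\le2$. Set
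$$B=\bar\alpha\,\Pi-(\alpha-\gamma)\,\Pi\omega\omega^\top\Pi .$$

*The new trace.* On the range of $\Pi$, put $F=(R_1^{-1}+\bar\alpha I)^{-1}$ and $G=(F^{-1}+\gamma\Pi\omega\omega^\top\Pi)^{-1}$. Split $x\in E\cap\omega^\perp$ into $x_1=\Pi x$ and $x_2=x-x_1$. Since $(\omega^\top x_1)^2=(\omega^\top x_2)^2$,
$$x^\top(A'-bI)x=x_1^\top G^{-1}x_1+y^\top Jy,$$
where $y=R_2^{-1/2}x_2$ and $J=I-\alpha R_2^{1/2}\omega\omega^\top R_2^{1/2}\succeq0$.

For $g\in E$ put $\tilde g=g-\alpha(\omega^\top R_2g)\omega$. Then $g^\top x=\tilde g^\top x$ and $R_2^{1/2}\tilde g=JR_2^{1/2}g$. Maximizing separately over $x_1$ and $y$ gives
$$2g^\top x-x^\top(A'-bI)x\le\tilde g^\top G\tilde g+g^\top R_2g-\alpha(\omega^\top R_2g)^2 .$$
The supremum over $x$ is finite for every $g$. Hence $A'-bI\succ0$, and the supremum equals $g^\top(A'-bI)^{-1}g$. Sum over an orthonormal eigenbasis of $R$ and use $\alpha^2Q/t=\gamma\theta/2$:
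$$\Phi_{A'}(b)\le\operatorname{tr}G+\tfrac{\gamma\theta}2\,\omega^\top G\omega+\operatorname{tr}R_2-\alpha Q/t .$$
The eigenvalues of $F$ are at least $(\theta^{-1}+2)^{-1}\ge\theta/2$. By the Sherman–Morrison formula,
$$\operatorname{tr}G+\tfrac{\gamma\theta}2\,\omega^\top G\omega=\operatorname{tr}F-\gamma\,\frac{\omega^\top(F^2-\frac\theta2F)\omega}{1+\gamma\,\omega^\top F\omega}\le\operatorname{tr}F .$$
Moreover, $\|R\|\le t^{-1/2}$ implies $t\operatorname{tr}(R_1-F)\ge\bar\alpha(1-2t^{-1/2})(1-\operatorname{tr}W)$. By (5) we may take
$$\xi=-\bar\alpha+\tfrac{t-1}t\Big(\bar\alpha(1-2t^{-1/2})(1-\operatorname{tr}W)+\alpha Q\Big).$$

*Moments.* The matrix $R_2+\delta W$ has trace at most $2-\bar\alpha+\delta$ and norm at most $2\delta/L$. Apply Lemma 2(b) to this matrix and to $W$. For every $N\succeq0$,
$$\mathbb E[\alpha\,\omega^\top N\omega]\ge(\bar\alpha-3\delta)\operatorname{tr}N,\qquad\mathbb E[\gamma\,\omega^\top N\omega]\le16\delta\operatorname{tr}N .$$
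Rank one matrices $N$ give $\mathbb EB\preceq19\delta\Pi$. The choice $N=W$ gives $\mathbb E\xi\ge-2/t-4t^{-1/2}-3\delta\ge-7\delta$.

The remaining four bounds follow from $\alpha,\alpha-\gamma\in[0,2]$ and $\mathbb E\omega\omega^\top=I$, together with two more instances of Lemma 2(b):
$$\mathbb EQ^2\le2,\qquad\mathbb E\big[\|\Pi\omega\|^2\,\Pi\omega\omega^\top\Pi\big]\preceq2L\,\Pi.\qquad\blacksquare$$

The corrections have small rank, so their sum can be bounded without reference to $n$. We use the Golden–Thompson argument of [1] with the intrinsic dimension device of [16].

**Proposition 4.** *Let $A$ be symmetric on $E$, $\dim E>\ell$ and $b<\lambda_{\min}(A)$. Let $\mu$ be the smallest eigenvalue of the compression of $A$ to $E\cap\ker\Omega^\top$. For all $y>0$,*
$$\mathbb P\Big\{\mu<b+\frac{\ell+1-y}{\Phi_A(b)}\Big\}\le CL\,e^{-cy^2/(L\ell)} .$$

**Proof.** Scale so that $\Phi_A(b)=1$. Since $\mu\ge b+1$, the event is empty for $y\ge\ell$. After adjusting the constants we may thus assume $104\sqrt{L\ell}\le y<\ell$.

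Apply Lemma 3 with $\omega=\omega_j$ and $t=\ell+2-j$ for $j=1,\dots,\ell$, each time to the operator produced by the previous step. The final operator is the compression of $A+\sum_jB_j$. Since $U_{\ell+1}(A)\ge b+\ell+1$,
$$\mu\ge b+\ell+1+\sum_j\xi_j-\lambda_{\max}\Big(\sum_jB_j\Big).$$
Let $\mathbb E_j$ denote expectation given $\omega_1,\dots,\omega_{j-1}$. Put $N_j=B_j-\mathbb E_jB_j$ and $S_j=N_1+\dots+N_j$. The values of $\delta$ sum to at most $2\sqrt{L\ell}$, so
$$\mu\ge b+\ell+1-52\sqrt{L\ell}-\sum_j(\mathbb E_j\xi_j-\xi_j)-\lambda_{\max}(S_\ell).\tag{6}$$

Let $0<s\le\frac12$. From $e^x\le1+x+x^2$ for $x\le1$ we get $\mathbb E_je^{sN_j}\preceq I+8Ls^2\Pi_j$. The function $\psi(x)=e^x-1-x$ is nonnegative and satisfies $e^x\le2\psi(x)+2$. The Golden–Thompson inequality therefore gives
$$\mathbb E_j\operatorname{tr}\psi(sS_j)-\operatorname{tr}\psi(sS_{j-1})\le8Ls^2\operatorname{tr}\big(\Pi_je^{sS_{j-1}}\big)\le16Ls^2\big(\operatorname{tr}\psi(sS_{j-1})+L\big).$$
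It follows that
$$\mathbb Ee^{s\lambda_{\max}(S_\ell)}\le2\big(\mathbb E\operatorname{tr}\psi(sS_\ell)+L\big)\le2Le^{16Ls^2\ell}.$$
With $s=y/(128L\ell)$, Markov's inequality yields $\mathbb P\{\lambda_{\max}(S_\ell)>y/4\}\le2Le^{-y^2/(1024L\ell)}$. The same computation in dimension one applies to the scalar sum in (6). This proves the claim. $\blacksquare$

### 3.2 Arbitrary Oversampling

Proposition 4 already gives (2) when $\rho$ is proportional to $\ell$. For smaller $\rho$, we show that the early columns cause very little fluctuation, and apply the proposition only to the remaining ones.

**Theorem 5.** *Let $\Omega\in\mathbb R^{n\times\ell}$, $1\le\ell<n$, have independent entries with mean 0, variance 1 and fourth moments at most $L$, where $L\ge3$. Let $u>-1/\lambda_1$ satisfy $\rho=\rho(u)>0$. For $0<\varepsilon\le1$,*
$$\mathbb P\Big\{\kappa>(1+\varepsilon)\frac{\phi(u)}{\rho}\Big\}\le CL\,e^{-c\varepsilon^2\rho/L}.$$

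**Proof.** Put $A_0=\phi(u)K^{-1}\succ0$ and $b_0=-u\phi(u)$. Then $\Phi_{A_0}(b_0)=1$ and $\rho=b_0+\ell+1$. Let $A_j$ be the compression of $A_0$ to $E_j=\{\omega_1,\dots,\omega_j\}^\perp$. Put $\mu_j=\lambda_{\min}(A_j)$, $t_j=\ell+1-j$ and $x=\varepsilon\rho/2$.

The $\mu_j$ are nondecreasing, and $\mu_\ell=\phi(u)/\kappa$ by Lemma 1. So it suffices to bound $\mathbb P\{\mu_\ell<\rho-x\}$. We may assume $x\ge C_1L$ for a large constant $C_1$, as the claim is otherwise trivial for suitable $C,c$.

*The process.* We construct levels $z_j$, starting from $z_0=\rho-x/2$. Stop at step $j$ if

(i) $|z_j-z_0|>x/4$, or otherwise if

(ii) $z_j\le\mu_j$.

If neither holds, put $r_j=\inf_{b<\mu_j}(z_j-b)\Phi_{A_j}(b)$. We maintain the invariant
$$r_j+z_j\le t_j+\rho-x,\tag{7}$$
which holds for $j=0$ by the choice $b=b_0$. As (i) fails, (7) gives $r_j\le t_j-x/4<\dim E_j$. The function being minimized tends to $\dim E_j$ as $b\to-\infty$ and to $\infty$ as $b\to\mu_j$. Hence the infimum is attained at some $b$.

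Write $r=r_j$ and $\Phi=\Phi_{A_j}(b)$, and let $Y$ be as in (4), so that $\operatorname{tr}Y=\operatorname{tr}Y^2=r>1$. Stop also if

(iii) $r\le2\rho(1+\Phi)$.

Otherwise $z_j-b=r/\Phi>2z_j$, and $\mu_j\ge0$ implies $\|Y\|\le2$. Since $t_j>1$, a further column $\omega=\omega_{j+1}$ exists. Define
$$X=\frac{\omega^\top Y^2\omega}{\omega^\top Y\omega}\in[0,2],\qquad h=\frac1{1+\Phi(1-1/r)},\qquad\Delta=h(X-1),\qquad z_{j+1}=z_j+\Delta,$$
with $X=0$ if $\omega\perp E_j$. By (3), $\Phi_{A_{j+1}}(b)=\Phi(1-X/r)$. Also $(X-1)(1-X/r)\le(X-1)(1-1/r)$. Whenever $r_{j+1}$ is defined, we therefore have
$$r_{j+1}\le(r+\Phi\Delta)(1-X/r)\le r-X+(1-h)(X-1)=r-1-\Delta .$$
So $r_j+z_j$ drops by at least one in each step, and (7) persists.

*Case (i) is unlikely.* Condition on the past. Put $q=\omega^\top Y\omega$ and $S=\omega^\top(Y^2-Y)\omega=(X-1)q$. By (4) and Lemma 2(a),
$$\mathbb ES=0,\qquad\mathbb ES^2\le4L\rho\Phi,\qquad\operatorname{Var}q\le Lr .$$
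Lemma 2(c) and $L\le\rho$ then give
$$\mathbb E(X-1)^2\le\frac{4\,\mathbb ES^2}{r^2}+\mathbb P\{q<r/2\}\le\frac{CL\rho(1+\Phi)}{r^2}.$$
The identity $r(X-1)=S-(X-1)(q-r)$ and the Cauchy–Schwarz inequality give $|\mathbb E(X-1)|^2\le\frac Lr\,\mathbb E(X-1)^2$. Since $h\le2/(1+\Phi)$ and $r\ge\rho$,
$$|\mathbb E\Delta|+\mathbb E\Delta^2\le CL\sqrt\rho\;r^{-3/2}.$$

Before stopping, $r_j+z_j$ lies in $[2\rho,2r_j]$ and drops by at least one per step. On every path these bounds thus sum to at most $C_2L$, with $C_2$ absolute. As $|\Delta|\le1$, we have $\mathbb Ee^{\pm\Delta}\le\exp(|\mathbb E\Delta|+\mathbb E\Delta^2)$. Optional stopping of the two resulting supermartingales shows, for $C_1\ge8C_2$, that
$$\mathbb P\{\text{stop by (i)}\}\le2e^{C_2L-x/4}\le2e^{-\varepsilon\rho/16}.$$

*The other cases.* In case (ii), $\mu_\ell\ge z_j\ge\rho-x$.

In case (iii), put $t=\lceil r+x/4\rceil\le t_j$ and $y=(1+\Phi)x/4$. Apply Proposition 4 conditionally to $A_j$ and the next $t-1$ columns. Outside its exceptional event,
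$$\mu_\ell\ge b+\frac{t-y}\Phi\ge z_j-\frac x4\ge\rho-x .$$
Since $t-1\le3\rho(1+\Phi)$, the exceptional probability is at most $CLe^{-cx^2/(L\rho)}$. Adding the probability of (i) completes the proof. $\blacksquare$

A particular $u$ gives a bound in the same terms as (1).

**Corollary 6.** *Let $\ell=k+p$ with $k\ge0$ and $p\ge1$, and let $0<\varepsilon\le1$. With probability at least $1-CLe^{-c\varepsilon^2p/L}$,*
$$\kappa\le(1+\varepsilon)\frac{T_k}{(\sqrt{\ell+1}-\sqrt k)^2}\le(1+\varepsilon)\frac{4\ell}{(p+1)^2}\,T_k .$$

**Proof.** Put $d=\sqrt{\ell+1}-\sqrt k$ and $u=\sqrt k\,d/T_k$. For $k\ge1$ we have $\phi(u)\le k/u+T_k$, and for $k=0$ we have $\phi(u)=T_0$. In both cases $\phi(u)\le T_k\sqrt{\ell+1}/d$ and $\rho(u)\ge\sqrt{\ell+1}\,d\ge p/2$. Apply Theorem 5. $\blacksquare$

Compared with (1), all separate terms in $\lambda_{k+1}$ disappear, and $e^2$ is replaced by a number between 1 and 4.

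Theorem 5 can also be better by an unbounded factor. Take $\sigma_i^2=n(\ell+1-i)_+$ and $u=1/n$. Then $u\phi(u)\le1+\sum_{j\le\ell}\frac j{j+1}$, so $\rho(u)\ge\ln\ell-1$. For fixed $L$, this gives $\kappa=O(n\ell/\log\ell)$ with probability tending to one as $\ell\to\infty$. In contrast, $T_k\ge np(p+1)/2$. So both (1) and the Nyström bound [9, Proposition 2.2] exceed $n\ell$ for every admissible $k$.

## 4 Sharpness of the bound

### 4.1 The Leading Term

Let $A$ have eigenvalues $a_1\le a_2\le\cdots$ on $E$. For integers $1\le t<\dim E$ put
$$\beta_t(A)=\sup_{b<a_1}\big[b+t/\Phi_A(b)\big].$$
Then $a_1=\beta_1(A)\le\beta_t(A)\le a_t$ and $1/\kappa^*=\beta_{\ell+1}(K^{-1})$. If $a_t>a_1$, the bracket exceeds $a_1$ for $b$ close to $a_1$, and it tends to $-\infty$ as $b\to-\infty$. The supremum is then attained, and (4) applies with $z=\beta_t(A)$ and $\operatorname{tr}Y=t$.

Upper bounds come from symmetric test matrices $X$:
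$$\operatorname{tr}(2X-X^2)\ge t\quad\Longrightarrow\quad\beta_t(A)\le\frac{\operatorname{tr}AX^2}{\operatorname{tr}X^2}.\tag{8}$$
Indeed, the hypothesis and the Cauchy–Schwarz inequality give $t\operatorname{tr}X^2\le(\operatorname{tr}X)^2\le\Phi_A(b)\operatorname{tr}\big((A-bI)X^2\big)$.

**Lemma 7.** *Let $2\le t<\dim E$ and $\Gamma=\beta_t(A)-a_1$. For standard Gaussian $\omega$, the compression $A'$ to $E\cap\omega^\perp$ satisfies*
$$\mathbb E\beta_{t-1}(A')\le\beta_t(A)+C\Gamma t^{-3/2}.$$

**Proof.** Interlacing gives $\beta_{t-1}(A')\le a_t$, which settles the case $a_t=a_1$. Otherwise shift and scale so that $\beta_t(A)=0$ with maximizer $b=-1$. Then $Y=(A+I)^{-1}$ has $\operatorname{tr}Y=\operatorname{tr}Y^2=t$, and $0<\Gamma<1$. Put $Z=Y-I$ and $v=\operatorname{tr}YZ^2>0$. Using (4),
$$\|Z\|\le\sqrt t,\qquad\|YZ\|_*\le2t\Gamma,\qquad v\le2t^{3/2}\Gamma .$$
Define
$$Q_0=\frac{\omega^\top Y\omega}t,\qquad Q_1=\frac{\omega^\top YZ\omega}{t\Gamma},\qquad Q_2=\frac{\omega^\top YZ^2\omega}v,$$
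and $\Lambda=1+\sqrt t\,|Q_0-1|+|Q_1|+Q_2$. Then $\mathbb EQ_1=0$, and each fixed moment of $\Lambda$ is bounded by an absolute constant.

Put $Y'=(A'+I)^{-1}$ and $Z'=Y'-I$. Let $w=Y^{1/2}\omega/\|Y^{1/2}\omega\|$ and $\nu_i=w^\top Z^iw$. By (3), $Y'$ has the spectrum of the compression of $Y$ to $E\cap w^\perp$. With $\Xi=2\nu_2-\nu_1^2\in[0,2\nu_2]$, expanding traces gives
$$\operatorname{tr}Y'=t-1-\nu_1,\qquad\operatorname{tr}(2Y'-Y'^2)=t-1+\Xi,$$
$$v':=\operatorname{tr}Y'Z'^2=v-\Xi-3\nu_3+3\nu_1\nu_2-\nu_1^3\ge v-9\sqrt t\,\nu_2 .$$

*The typical event.* Suppose $\Lambda\le\sqrt t/36$. Then $Q_0\ge\frac12$, $\nu_2\le2\Lambda v/t$ and $v'\ge v/2$. Choose $\vartheta\ge0$ with $2\vartheta v'+\vartheta^2\|Y'Z'\|_F^2=\Xi$. It satisfies
$$\vartheta\le4\Lambda/t,\qquad\vartheta^2v'\le\vartheta\nu_2\le16\Lambda^2\Gamma/\sqrt t .$$
For $X=Y'+\vartheta Y'Z'$ we obtain
$$\operatorname{tr}(2X-X^2)=t-1,\qquad\operatorname{tr}A'X^2=\nu_1+\vartheta^2v',\qquad\|X-Y\|_F\le1+\nu_1+\vartheta t\le6\Lambda .$$
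Since $\nu_1=\Gamma Q_1/Q_0$ and $\|Y\|_F=\sqrt t$, (8) yields
$$\beta_{t-1}(A')\le\frac\Gamma t\Big(Q_1+\frac{C\Lambda^2}{\sqrt t}\Big).$$

*The exceptional event.* By Markov's inequality, $\mathbb P\{\Lambda>\sqrt t/36\}\le Ct^{-7}$. By the Cauchy–Schwarz inequality, it remains to show that $\beta_{t-1}(A')_+$ has $L^2$ norm at most $Ct^2\Gamma$. Let $y_1\ge y_2\ge\cdots$ be the eigenvalues of $Y$.

Suppose $4t\Gamma<1$. Each $y_i$ is within $2y_i|y_i-1|$ of $\{0,1\}$, and these distances sum to less than one. So exactly $t$ of the $y_i$ are at least $\frac12$. Consequently $\beta_{t-1}(A')\le a_t=1/y_t-1\le8t\Gamma$.

Suppose $4t\Gamma\ge1$. By (8) with $X=Y'$, we have $\beta_{t-1}(A')\le t/\operatorname{tr}Y'^2$. Let $g_i$ be the coordinates of $\omega$ in the eigenbasis of $Y$. Put $S=\sum_{i\ge2}y_ig_i^2$ and $\tau=\sum_{i\ge2}y_i^2$, so that $\mathbb ES\ge t-\sqrt t\ge\frac12$. Interlacing gives $\operatorname{tr}Y'^2\ge\tau$, and (3) gives $1/Y'_{11}=1/y_1+g_1^2/S$. Distinguishing whether $S\ge\frac14$, we find
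$$1/\operatorname{tr}Y'^2\le(1+4g_1^2)^2+16(S-\mathbb ES)^2/\tau .$$
The right hand side is bounded in $L^2$ by an absolute constant, and $t\le4t^2\Gamma$. $\blacksquare$

If $\sigma_1=\sigma_{\ell+1}$, then $\kappa=\kappa^*=\lambda_1$ for every $\Omega$. In the remaining cases with $\ell\le n-2$, the infimum defining $\kappa^*$ is attained at some $u^*$. Put $\rho^*=\rho(u^*)$.

**Theorem 8.** *Let $\ell\le n-2$ and $\sigma_1>\sigma_{\ell+1}$. For Gaussian $\Omega$,*
$$\mathbb E\,|\kappa^*/\kappa-1|\le C/\sqrt{\rho^*}.$$
*For an arbitrary distribution of $\Omega\in\mathbb R^{n\times\ell}$ and $\varepsilon>0$, there is an orthogonal $O$ such that, with $VO$ in place of $V$,*
$$\mathbb P\{\kappa<\kappa^*/(1+\varepsilon)\}\le C/(\varepsilon\sqrt{\rho^*}).$$

**Proof.** Use the notation of the proof of Theorem 5 with $u=u^*$, and put $M_j=\beta_{t_j}(A_j)$. Then $M_0=\rho$ and $M_\ell=\mu_\ell=\rho\kappa^*/\kappa$.

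Apply Theorem 5 to the first $j$ columns with the same $u$, and integrate the tail. Together with $\mu_j\ge0$ and $\mu_0\ge b_0+1$, this gives for all $j$
$$\mathbb E(\rho-\mu_j)_+\le\min\{t_j,\rho\}+C\sqrt\rho .$$
By Lemma 7, the numbers $e_j=(\mathbb EM_j-\rho)_+$ therefore satisfy
$$e_{j+1}\le\big(1+Ct_j^{-3/2}\big)e_j+Ct_j^{-3/2}\big(\min\{t_j,\rho\}+\sqrt\rho\big).$$
The product of the first factors is bounded, and the last terms sum to at most $C\sqrt\rho$. Hence
$$\mathbb E|\mu_\ell-\rho|\le e_\ell+2\,\mathbb E(\rho-\mu_\ell)_+\le C\sqrt\rho,$$
which is the first claim.

Replacing $V$ by $VO$ preserves $H$ and the singular values, and amounts to replacing $\Omega$ by $O\Omega$. For Haar distributed $O$, the range of $O\Omega$ lies in a uniformly distributed subspace of dimension $\ell$. Enlarging the subspace can only decrease $\kappa$. By Markov's inequality, the second claim thus holds on average over $O$, and hence for some $O$. $\blacksquare$

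Using $u^*$ with $2\ell$ columns shows that doubling $\ell$ lowers $\kappa^*$ by a factor of at least $1+\ell/\rho^*$. So $\rho^*$ is at least proportional to $\ell$ whenever doubling gains only a bounded factor. In this regime, Theorems 5 and 8 show that sparse sign matrices with $\zeta/\log\ell\to\infty$ are asymptotically at least as good as Gaussian matrices on every instance.

### 4.2 The Dependence on the Sparsity

At constant failure probability, the relative error in Corollary 6 is of order $\sqrt{L\log L/p}$. The next example attains this order for all $\ell\ge2L$.

**Proposition 9.** *Let $L$ be a sufficiently large integer, $k=L\le\ell$, and let $\Omega$ be a sparse sign matrix. Let $V^\top D^{-1}V=\operatorname{Diag}(n^2I_k,0)$ with $n$ sufficiently large. With probability at least $\frac12$,*
$$\kappa\ge\Big(1+\frac19\sqrt{\frac{L\ln L}\ell}\Big)\frac{T_k}{(\sqrt{\ell+1}-\sqrt k)^2}.$$

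**Proof.** Let $w_1,\dots,w_k\in\mathbb R^\ell$ be the first rows of $\Omega$, and let $\Omega_2$ consist of the others. Recall that $\zeta=\ell/L$ and note that $T_k\le n$.

If $\zeta\le\frac12\ln L$, each $w_i$ vanishes with probability at least $L^{-3/4}$. For large $L$, some $w_i$ vanishes with probability at least $\frac12$. Then $\kappa=1+n^2$ by Lemma 1, which proves the claim for large $n$.

Otherwise put $\varepsilon=\sqrt{\ln L/(18\zeta)}\le\frac13$. The reverse Chernoff bound of [15] states that a binomial variable with mean $\zeta$ and success probability at most $\frac12$ is at most $(1-\varepsilon)\zeta$ with probability at least $e^{-9\varepsilon^2\zeta}$, provided $\varepsilon\le\frac12$ and $\varepsilon^2\zeta\ge3$. Here this probability bound is $L^{-1/2}$. For large $L$, some $i\le k$ therefore has $\|w_i\|^2\le(1-\varepsilon)\ell$ with probability at least $\frac34$.

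As $n\to\infty$, $\Omega_2^\top\Omega_2/n\to I_\ell$ in probability. The test vector $(e_i,-\Omega_2(\Omega_2^\top\Omega_2)^{-1}w_i)\in\ker\Omega^\top$ then gives
$$n/\kappa\le\|w_i\|^2+o(1).\tag{9}$$
For large $L$ we also have $(\sqrt{\ell+1}-\sqrt k)^2\ge\ell(1-2\zeta^{-1/2})\ge\ell(1-\varepsilon/2)$. The claim follows because
$$\frac{1-\varepsilon/2}{1-\varepsilon}\ge1+\frac\varepsilon2>1+\frac19\sqrt{\frac{\ln L}\zeta}.\qquad\blacksquare$$

Inequality (9) also holds for Gaussian $\Omega$ and $k=1$. There $\kappa$ is at least of order $n/\ell$, although $\sigma_2=0$. So the dependence of $T_k$ on the dimension, which [13] hoped to weaken, is a property of the preconditioner itself.

## 5 Conclusions

For large effective oversampling, $\kappa^*$ is the condition number of the Gaussian subspace preconditioner and the best guarantee available to any data independent subspace. Four moments suffice to attain it, and so does any sparsity $\zeta\gg(\ell/\rho^*)\log\ell$.

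The results have three limits. The constants $C,c$ were not optimized, so explicit bounds such as (1) remain preferable for Gaussian matrices with very small oversampling. Theorem 5 is a tail bound, and no corresponding bound on $\mathbb E\kappa$ is possible in this generality, because a sparse $\Omega$ vanishes with positive probability. Finally, optimality of the sparsity is shown only for oversampling proportional to $\ell$. Whether the factor $\ell/\rho^*$ is needed otherwise remains open.
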